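\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}

\title{A Second Moment Perspective on the Bias of\\ Local Intrinsic Dimension Estimation Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Local intrinsic dimension (LID) estimators such as LIDL and FLIPD infer the dimension of a dataset from the response of its density to Gaussian noise. Tempczyk, Garncarek, Filipiak, and Kurpisz found an exact formula for their bias on a flat manifold by combining the heat equation with a computation of the ambient Laplacian. In this paper, we prove that formula for every probability measure on a flat manifold by integrating one identity for the Gaussian kernel. The proof uses neither the heat equation nor any normal derivative. It also exhibits the estimate as a second moment, whose convergence to the true dimension follows from dominated convergence on the half-line, for flat, curved, and intersecting manifolds alike.
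\end{abstract}

\section{Introduction}

The local intrinsic dimension of a dataset at a point $x$ counts the directions in which the data can vary near $x$. It is usually much smaller than the dimension $D$ of the ambient space, and estimates of intrinsic dimension have become a common tool in the study of datasets and learned representations \citep{camastra2016,ansuini2019}.

Two estimators that scale to large $D$ are LIDL \citep{tempczyk2022} and FLIPD \citep{kamkari2024}. Both add Gaussian noise of variance $t$ to the data and learn the resulting density $\rho_t$ or its score. They then measure the slope $\beta_t(x)$ of $\log\rho_t(x)$ against $\log\sqrt t$, by regression and by differentiation respectively, and report $D+\beta_t(x)$.

In practice $t$ cannot be sent to zero, so the error at positive $t$ matters. The main result of \citet[Proposition~C.3]{tempczyk2025} determines it for data with an arbitrary density $\psi$ on a flat manifold $\RR^d\subseteq\RR^D$. With $\phi_t^d$ denoting the Gaussian density of variance $t$ on $\RR^d$, it states that
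\begin{equation}
    \label{eq:bias}
    \beta_t(x)=d-D+t\,\frac{\Delta_x(\psi*\phi_t^d)(x)}{(\psi*\phi_t^d)(x)}
    \qquad (t>0,\ x\in\RR^d).
\end{equation}
We call this the \emph{bias formula}. Its authors go on to deduce that $\beta_t(x)\to d-D$ for several classes of distributions, treating each class separately.

In this paper, we observe that \eqref{eq:bias} need not be derived from the heat equation. For $d=D$ it \emph{is} the heat equation, and the two derivatives that verify this special case already verify the general one. The same calculation writes $D+\beta_t(x)$ in terms of distances from $x$ alone, which reduces the limit $t\to0^+$ to a problem in one variable.

\paragraph{Contribution.}
\begin{enumerate}
    \item We prove the bias formula directly from the definitions, for all $t>0$ and without assuming a density (Theorem~\ref{thm:main}). Appendix~\ref{app:main} contains the entire proof.
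    \item We replace the separate limit computations with one argument, which assumes only that the mass of small balls around $x$ is asymptotic to $cr^d$ (Proposition~\ref{prop:limit}). It also gives the Gaussian consistency theorems of \citet{kamkari2024} and \citet{leung2025} without their moment assumptions.
    \item We show that the regression and derivative formulations of LIDL are not equivalent in general, contrary to two auxiliary statements of \citet{tempczyk2025}. Our argument establishes both formulations directly.
\end{enumerate}

\section{Related work}
\label{sec:related}

Classical estimators recover the dimension from the growth of the mass of small balls; see the survey of \citet{camastra2016}. \citet{diks1996} replaces the balls with Gaussian kernels in the correlation integral, and \citet{loring2008} studies the scale derivatives of such Gaussian averages. \citet{tempczyk2022} remark that the dimension targeted by LIDL agrees with the one defined by ball growth.

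The tools we use are classical too. Expressing derivatives of a Gaussian convolution through conditional moments is the idea behind Tweedie's formula \citep{efron2011}. Identities for a Gaussian restricted to a submanifold are familiar from the monotonicity formula of \citet{huisken1990}. Our limit argument is the easy, Abelian direction of Karamata's theorem on Laplace transforms \citep[Section~XIII.5]{feller1971}. We prove what we need from these sources, and claim only their arrangement into a simpler proof.

\paragraph{Existing proofs.}
The closest earlier arguments fall into three groups.
\begin{enumerate}
    \item \textbf{Ambient Laplacian.} \citet{tempczyk2025} apply the heat equation in $\RR^D$ and factor $\rho_t$ at points off the manifold. They split the Laplacian into tangent and normal parts, evaluate the normal part, and restrict the result to the manifold. For the limit, they move the Laplacian onto $\psi$ when $\psi$ has bounded continuous derivatives up to order two. Boxes and unions require further calculations.

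    \item \textbf{Approximate identities.} \citet{tempczyk2022} prove $\log\rho_t(x)=(d-D)\log\sqrt t+O(1)$ through five lemmas that control the kernel near $x$ and far from it. \citet{kamkari2024} prove $\beta_t(x)\to d-D$ on affine subspaces, for continuous densities that are positive at $x$ and have finite second moments. \citet{leung2025} extend this to smooth submanifolds, assuming a finite second moment of the geodesic distance. They first split off the factor $(2\pi t)^{(d-D)/2}$ from $\rho_t(x)$ and take its logarithmic derivative. Following this step with the heat equation in $\RR^d$ gives the shortest proof of \eqref{eq:bias} that we can assemble from the literature. We compare it with ours in Appendix~\ref{app:clarifications}.

    \item \textbf{Weighted moments.} \citet{leung2025} next write the slope as a ratio of two Gaussian integrals over the manifold, and find their limits in two separate propositions. This ratio is our $m_t$ below, so the first equality of Theorem~\ref{thm:main} is known. \citet{seo2026} use the same ratio to obtain minimax rates. They also prove a uniform $O(t)$ bound on the bias under stronger smoothness assumptions, which we do not reprove.
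\end{enumerate}

\section{Second moment perspective on LID estimation}

Let the data distribution $p_S$ be a Borel probability measure on $\RR^D$, and put
\begin{equation}
    \phi_t^n(v)=(2\pi t)^{-n/2}e^{-\norm{v}^2/2t},
    \qquad
    \rho_t(x)=\int\phi_t^D(x-z)\,dp_S(z)>0.
\end{equation}
Following \citet{tempczyk2025}, define the slope at time $t$ and, when it exists, its limit by
\begin{equation}
    \beta_t(x)=\frac{2t\,\partial_t\rho_t(x)}{\rho_t(x)},
    \qquad
    \beta(x)=\lim_{t\to0^+}\beta_t(x).
\end{equation}
We will compare both sides of the bias formula with the \emph{second moment}
\begin{equation}
    \label{eq:moment}
    m_t(x)=\frac{\displaystyle\int\frac{\norm{x-z}^2}{t}\,e^{-\norm{x-z}^2/2t}\,dp_S(z)}
                {\displaystyle\int e^{-\norm{x-z}^2/2t}\,dp_S(z)}.
\end{equation}
For a Brownian particle started from $p_S$ and found at $x$ at time $t$, this is the expected squared displacement divided by $t$. No dimension appears in its definition.

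When the manifold $S$ is flat, we choose coordinates in which $S=\RR^d\times\{0\}$, identify $S$ with $\RR^d$, and write $\Delta_x=\partial_{x_1}^2+\dots+\partial_{x_d}^2$. The integrand in the numerator of \eqref{eq:moment} can then be produced by differentiating either in time or along $S$. This is the content of the following lemma, checked in Appendix~\ref{app:main}.

\begin{lemma}
    \label{lem:kernel}
    For fixed $z\in S=\RR^d$, the function $k(t,x)=\phi_t^D(x-z)$ on $(0,\infty)\times S$ satisfies
    \begin{equation}
        \label{eq:kernel}
        (D+2t\,\partial_t)\,k=\frac{\norm{x-z}^2}{t}\,k=(d+t\,\Delta_x)\,k.
    \end{equation}
\end{lemma}

\section{From the second moment to LID estimation}

As in the works above, we assume that $\rho_t$ is known exactly, so the only error is the one caused by positive $t$. The proofs for this section are in Appendices~\ref{app:main}--\ref{app:counter}.

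\subsection{Deriving the bias formula}

Integrating \eqref{eq:kernel} over the data gives the main theorem.

\begin{theorem}
    \label{thm:main}
    Let $p_S$ be any probability measure on $S=\RR^d\subseteq\RR^D$. For all $t>0$ and $x\in S$,
    \begin{equation}
        \label{eq:main}
        D+\beta_t(x)=m_t(x)=d+t\,\frac{\Delta_x(p_S*\phi_t^d)(x)}{(p_S*\phi_t^d)(x)},
    \end{equation}
    where the convolution is taken in $\RR^d$. In particular, \eqref{eq:bias} holds for every probability density $\psi$.
\end{theorem}

The choice $d=D$ shows that $D+\beta_t=m_t$ for every probability measure on $\RR^D$, whatever its support. The estimate at $x$ is therefore determined by the single function
\begin{equation}
    F(r)=p_S\bigl(\{z:\norm{z-x}\le r\}\bigr),
\end{equation}
and it suffices to know how $F$ behaves near $0$.

\begin{proposition}
    \label{prop:limit}
    Let $p_S$ be any probability measure on $\RR^D$, and let $x\in\RR^D$. Suppose that for some real $d\ge0$,
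    \begin{equation}
        \label{eq:balls}
        \lim_{r\to0^+}F(r)/r^d=c\in(0,\infty).
    \end{equation}
    Then $\beta(x)=d-D$, and $\log\rho_t(x)=\beta(x)\log\sqrt t+O(1)$ as $t\to0^+$.
\end{proposition}

The two conclusions are the derivative and regression formulations of LIDL. Propositions~C.1 and~C.2 of \citet{tempczyk2025} pass between them without any hypothesis like \eqref{eq:balls}. Such a passage fails in both directions, even for densities on a line.

\begin{proposition}
    \label{prop:counter}
    Let $S=\RR\subseteq\RR^2$, and let $\psi$ vanish outside $[-1,1]$.
    \begin{enumerate}
        \item If $\psi(z)=\frac12\log(1/|z|)$ for $0<|z|\le1$, then $\beta(0)=-1$, but $\log\rho_t(0)+\log\sqrt t\to\infty$ as $t\to0^+$.
        \item If $\psi(z)$ is proportional to $2+\cos\log|z|$ for $0<|z|\le1$, then $\log\rho_t(0)=-\log\sqrt t+O(1)$, but $\beta(0)$ does not exist.
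    \end{enumerate}
\end{proposition}

\subsection{Examples}

Below, $\omega_d$ is the volume of the unit ball in $\RR^d$. Each limit is obtained by checking \eqref{eq:balls}, and the formulas at positive $t$ are read off from \eqref{eq:moment}.

\paragraph{Density on a flat manifold.}
Here $F(r)/(\omega_dr^d)$ is the average of $\psi$ over a ball centered at $x$. If $\psi$ is continuous at $x$ and $\psi(x)>0$, then \eqref{eq:balls} holds with $c=\omega_d\psi(x)$, so $\beta(x)=d-D$. This covers the twice differentiable densities of \citet{tempczyk2025} and Theorem~3.1 of \citet{kamkari2024}. For an arbitrary density, the ball averages converge to $\psi(x)$ almost everywhere by Lebesgue's differentiation theorem. Hence $\beta(x)=d-D$ at $p_S$-almost every point.

\paragraph{Gaussian data.}
Let $p_S$ be the centered Gaussian on $\RR^d$ with covariance $\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. Completing the square shows that, under the normalized weight in \eqref{eq:moment}, the coordinate $x_i-z_i$ has mean $tx_i/(\sigma_i^2+t)$ and variance $t\sigma_i^2/(\sigma_i^2+t)$. Therefore
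\begin{equation}
    D+\beta_t(x)=\sum_{i=1}^d\left(\frac{\sigma_i^2}{\sigma_i^2+t}+\frac{tx_i^2}{(\sigma_i^2+t)^2}\right),
\end{equation}
in agreement with \citet{tempczyk2025}.

\paragraph{Uniform data in a box.}
Let $p_S$ be uniform on a closed box of volume $V>0$ in $\RR^d$, and let $x$ be a point of the box lying on exactly $\ell$ facets. For small $r$ we have $F(r)=2^{-\ell}\omega_dr^d/V$. Thus $\beta(x)=d-D$ on the whole box, including its faces and corners.

\paragraph{Two parallel copies of a flat manifold.}
Give weight $1-\lambda$ to a distribution $p_1$ on $\RR^d$, and weight $\lambda\in(0,1)$ to its translate by $v\perp\RR^d$. Seen from $x\in\RR^d$, the translation increases every squared distance by $\norm{v}^2$. Writing $m_t^1$ for the second moment of $p_1$, we get
\begin{equation}
    D+\beta_t(x)=m_t^1(x)+\frac{\norm{v}^2}{t}\cdot
    \frac{\lambda e^{-\norm{v}^2/2t}}{1-\lambda+\lambda e^{-\norm{v}^2/2t}}.
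\end{equation}
The last term is the correction found by \citet{tempczyk2025}.

\paragraph{Density on a curved manifold.}
Curvature does not affect the leading term of $F$.

\begin{lemma}
    \label{lem:curved}
    Let $S\subseteq\RR^D$ be an embedded $C^1$ submanifold of dimension $d\ge1$. Suppose that $p_S$ has a density $\psi$ with respect to the volume measure of $S$, and that $\psi$ is continuous at $x\in S$. Then $F(r)/r^d\to\omega_d\psi(x)$ as $r\to0^+$.
\end{lemma}

If $\psi(x)>0$, we again obtain $\beta(x)=d-D$. This is Theorem~1 of \citet{leung2025}, with smoothness weakened to $C^1$ and the moment assumption removed.

\paragraph{Union of manifolds.}
Let $p_S=\sum_i\lambda_ip_i$ be a finite mixture with positive weights. Components that give no mass to some ball around $x$ do not affect \eqref{eq:balls}. Suppose that at least one other component is present, and that each of these satisfies \eqref{eq:balls} with its own exponent $d_i$. Since $F$ is linear in the measure, the smallest exponent dominates, and $\beta(x)=\min_i d_i-D$. No assumption is needed on how the components meet.

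\section{Conclusions}

We have shown that the bias formula for LIDL and FLIPD is the integral of a single kernel identity. The middle term of that identity depends only on distances from the query point. As a result, consistency follows from the growth of small balls, with no derivatives of the data density and no geometric estimates of Gaussian integrals.

Our analysis concerns the exact density $\rho_t$. A learned score need not come from a Gaussian convolution, and then \eqref{eq:moment} need not describe the reported estimate. Finding conditions on a trained model under which it does so approximately is a natural next step.

\appendix

\section{Additional clarifications}
\label{app:clarifications}

\paragraph{In what sense is the proof simpler?}
Both proofs of \eqref{eq:bias} described in Section~\ref{sec:related} reduce it to the heat equation, which is its own case $d=D$. Written out from the definitions, each has two stages. The first verifies the heat equation by the two derivatives in \eqref{eq:derivatives} and differentiation under the integral. The second carries out the reduction, through a normal Laplacian in one proof and a logarithmic derivative of a product in the other. Our proof consists of the first stage alone, followed by cancelling a common factor in a ratio.

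The earlier proofs of the formula are short, so the saving here is modest. If the heat equation is quoted without proof, the route through the factorization of \citet{leung2025} is about as long as ours. The larger saving comes in the limit, because our calculation has already produced $m_t$. One dominated convergence argument then replaces the case analysis of \citet{tempczyk2025}. Together with a volume estimate for small balls, it also replaces the two propositions of \citet{leung2025}.

\paragraph{Is anything lost by staying on the manifold?}
No. For $p_S$ supported on $\RR^d$ and $y\in\RR^{D-d}$, we have $\rho_t(x,y)=e^{-\norm{y}^2/2t}\rho_t(x,0)$, so
\begin{equation}
    \beta_t(x,y)=\beta_t(x,0)+\norm{y}^2/t.
\end{equation}
The case $d=D$ of Theorem~\ref{thm:main} gives $\Delta\rho_t=\beta_t\rho_t/t$ on $\RR^D$. Combined with \eqref{eq:bias}, these two equalities recover the expression for the ambient Laplacian in Lemma~B.1 of \citet{tempczyk2025}.

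\section{Derivatives of the diffused density}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Differentiating $k=(2\pi t)^{-D/2}e^{-\norm{x-z}^2/2t}$ gives
\begin{equation}
    \label{eq:derivatives}
    2t\,\partial_tk=\left(\frac{\norm{x-z}^2}{t}-D\right)k,
    \qquad
    t\,\partial_{x_i}^2k=\left(\frac{(x_i-z_i)^2}{t}-1\right)k.
\end{equation}
Since $x-z\in\RR^d$, summing the second equality over $i\le d$ yields \eqref{eq:kernel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Integrate \eqref{eq:kernel} against $dp_S(z)$. The derivatives commute with the integral, because for $(t,x)$ in a compact subset of $(0,\infty)\times S$, the kernel and its derivatives of order at most two are bounded by $Ce^{-\varepsilon\norm{z}^2}$ for some $C,\varepsilon>0$. Dividing by $\rho_t(x)$, we obtain
\begin{equation}
    D+\beta_t(x)=m_t(x)=d+t\,\frac{\Delta_x\rho_t(x)}{\rho_t(x)}.
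\end{equation}
On $S$, the functions $\rho_t$ and $p_S*\phi_t^d$ differ by the factor $(2\pi t)^{(d-D)/2}$, which cancels in the last ratio.
\end{proof}

The proof needs only that $p_S$ is a nonzero positive measure under which every Gaussian is integrable. It therefore also covers the improper density $\psi\equiv1$ considered by \citet{tempczyk2025}.

\section{The small-time limit}
\label{app:limit}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Put $q=\norm{x-z}^2/2t$, so that $p_S(q\le s)=F(\sqrt{2ts})$. We have $e^{-q}=\int_q^\infty e^{-s}\,ds$ and $(1+q)e^{-q}=\int_q^\infty se^{-s}\,ds$. By Tonelli's theorem,
\begin{equation}
    I_j(t):=\int(1+q)^je^{-q}\,dp_S(z)=\int_0^\infty F\bigl(\sqrt{2ts}\bigr)\,s^je^{-s}\,ds
    \qquad (j=0,1).
\end{equation}
The function $F(r)/r^d$ is bounded on $(0,\infty)$, since it converges at $0$ and $F\le1$. Dominated convergence, with a multiple of $s^{d/2+j}e^{-s}$ as the majorant, gives
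\begin{equation}
    \label{eq:gamma}
    \lim_{t\to0^+}(2t)^{-d/2}I_j(t)=c\,\Gamma(d/2+j+1).
\end{equation}
Hence $I_1/I_0\to d/2+1$, and
\begin{equation}
    D+\beta_t(x)=m_t(x)=2\left(\frac{I_1(t)}{I_0(t)}-1\right)\longrightarrow d.
\end{equation}
Finally, $\rho_t(x)=(2\pi t)^{-D/2}I_0(t)$, so by \eqref{eq:gamma} the product $t^{(D-d)/2}\rho_t(x)$ has a finite positive limit. Taking logarithms gives the second assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curved}]
After a rigid motion, $x=0$ and the tangent space at $x$ is $\RR^d\times\{0\}$. Since $S$ is embedded, its intersection with a neighborhood of the origin in $\RR^D$ is the graph of a $C^1$ map $g$ with $g(0)=0$ and $g'(0)=0$. For small $r$,
\begin{equation}
    F(r)=\int_{A_r}\psi(u,g(u))\sqrt{\det\bigl(I+g'(u)^{\top}g'(u)\bigr)}\,du,
    \qquad
    A_r=\{u:\norm{u}^2+\norm{g(u)}^2\le r^2\}.
\end{equation}
The integrand tends to $\psi(x)$ as $u\to0$. Given $\varepsilon>0$, we have $\norm{g(u)}\le\varepsilon\norm{u}$ near $0$, so for small $r$ the set $A_r$ lies between the centered balls of radii $r/(1+\varepsilon)$ and $r$. Its volume is therefore $(1+o(1))\,\omega_dr^d$, and the claim follows.
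\end{proof}

\section{Inequivalent formulations of LIDL}
\label{app:counter}

Nothing in this appendix is needed for Theorem~\ref{thm:main} or Proposition~\ref{prop:limit}.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $W$ be a standard normal variable. The substitution $z=\sqrt t\,w$ gives
\begin{equation}
    \label{eq:expectations}
    \sqrt{2\pi t}\,\rho_t(0)=\EE\,\psi(\sqrt t\,W),
    \qquad
    2+\beta_t(0)=m_t(0)=\frac{\EE\bigl[W^2\psi(\sqrt t\,W)\bigr]}{\EE\,\psi(\sqrt t\,W)}.
\end{equation}

For the first density, put $L=\log(1/\sqrt t)$. Then
\begin{equation}
    \frac{2}{L}\,\psi(\sqrt t\,W)=\max\left\{0,\ 1-\frac{\log|W|}{L}\right\}.
\end{equation}
This tends to $1$ almost surely, and is at most $1+\bigl|\log|W|\bigr|$ once $L\ge1$. By dominated convergence, both expectations in \eqref{eq:expectations} are asymptotic to $L/2$. Thus $m_t(0)\to1$, while $\sqrt t\,\rho_t(0)\to\infty$.

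For the second density, we may drop the normalizing constant. We may also extend $2+\cos\log|z|$ to all $z\ne0$, which changes both expectations by $o(1)$. Recall that
\begin{equation}
    \EE|W|^a=\frac{2^{a/2}}{\sqrt\pi}\,\Gamma\left(\frac{a+1}{2}\right)
    \qquad(\operatorname{Re}a>-1).
\end{equation}
With $\mathrm i$ the imaginary unit, the number $\kappa=\EE|W|^{\mathrm i}$ therefore satisfies $0<|\kappa|\le1$ and $\EE|W|^{2+\mathrm i}=(1+\mathrm i)\kappa$. Put $\zeta_t=\kappa\,t^{\mathrm i/2}$. Since $\cos\log|z|=\operatorname{Re}|z|^{\mathrm i}$, we obtain
\begin{equation}
    \EE\,\psi(\sqrt t\,W)=2+\operatorname{Re}\zeta_t+o(1),
    \qquad
    m_t(0)=1-\frac{\operatorname{Im}\zeta_t}{2+\operatorname{Re}\zeta_t}+o(1).
\end{equation}
The first expression stays bounded away from $0$ and $\infty$, which gives the estimate for $\log\rho_t(0)$. On the other hand, $\zeta_t$ takes both values $\pm\mathrm i|\kappa|$ at arbitrarily small $t$. Hence $m_t(0)$ has the two distinct accumulation points $1\mp|\kappa|/2$.
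\end{proof}

\end{document}
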